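# META-PATH DETERMINACY IN ATTRIBUTED HETEROGENEOUS GRAPHS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heterogeneous graphs are often replaced, before any learning takes place, by a few matrices computed along meta-paths. This step can discard information, and one would like a test for what it keeps. We prove that no such test exists when meta-paths may traverse edges in both directions and are weighted by signed node attributes, which are observed only through the meta-paths. On an author–publication–venue schema with unweighted edges and three ±1 attributes, we construct one fixed finite set of meta-paths for which it is undecidable whether a further meta-path can be recovered. The problem stays undecidable under the promise that the target is either exactly recoverable on all real-weighted graphs, or has disjoint nonempty supports on two graphs that the chosen meta-paths cannot distinguish. The proof turns the commutativity of node attributes into arbitrary group relations. For graphs with no attributes or signs, we obtain the same conclusion with tree patterns that have at most three output nodes.

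## 1 INTRODUCTION

Data with several kinds of entities is commonly simplified by following *meta-paths*. In a bibliographic network, AUTHOR – PUBLICATION – VENUE – PUBLICATION – AUTHOR gives one matrix of relationships between authors, and other routes give others. A model is then trained on these matrices in place of the original graph.

Anonymous (n.d.) argue that this step throws away useful information, and build equivariant networks that act on the full heterogeneous graph instead. Their argument raises a basic question: *which* information is thrown away? Some loss is harmless, because a meta-path that was not computed may be recoverable from those that were. A test for recoverability would tell us when the collapsed graph suffices for a task, and when one of the chosen meta-paths is redundant.

For meta-paths that follow edges in one direction and ignore attributes, there is such a test, and it is a simple reachability computation (Afrati, 2011; Kwiecień et al., 2022). The formalism of Anonymous (n.d.) has two more ingredients: adjacency matrices can be transposed, and node attributes are stored on diagonals. Both are natural in meta-paths. The first lets a path return to the node type where it started, and the second weights a path by the nodes it visits.

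In this paper, we show that with these two ingredients and signed attributes, recoverability is undecidable. The schema has three node types, three edge types and three ±1 attributes. The set of retained meta-paths is fixed once and for all, and only the target varies. The attributes are observed through the retained meta-paths and are not supplied separately. As consequences, no sound effective method certifies all recoverable targets, and the smallest graphs that exhibit a loss have no computable size bound.

The reason is that two graphs with the same meta-path matrices are related by a family of hidden changes of basis. Two attributes at one node commute, and this imposes an equation on four of these changes of basis. We show that such equations can express any finite group presentation. Finally, we extend the argument to collapsing into hyperedges, where a third output node replaces the signed attributes.

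## 2 RELATED WORK

### 2.1 META-PATHS AND HETEROGENEOUS GRAPH NETWORKS

Products of adjacency matrices along meta-paths underlie similarity search (Sun et al., 2011) and many heterogeneous networks. HAN (Wang et al., 2019) uses the resulting neighbourhoods, GTN (Yun et al., 2019) learns which products to form, and MAGNN (Fu et al., 2020) also uses the attributes of intermediate nodes. Meta-structures (Huang et al., 2016) allow patterns that branch. Anonymous (n.d.) avoid the collapse by using pooling and broadcasting on all edge types. We study the information in the collapsed matrices themselves, and place no restriction on the model that reads them.

### 2.2 QUERY DETERMINACY

In database theory, recoverability is called *determinacy* (Nash et al., 2010). When answers are sets, it is decidable for one-way path queries (Afrati, 2011). It is undecidable for conjunctive queries (Gogacz & Marcinkowski, 2015; 2016) and for finite unions of path queries (Głuch et al., 2019). These undecidability proofs use branching patterns with many output nodes, or disjunction. A meta-path has neither.

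Meta-path matrices record sums over paths, so the closest work is that of Kwiecień et al. (2022) on answers with multiplicities. They prove decidability for one-way path queries and for Boolean conjunctive queries, prove undecidability for unions of the latter, and ask about general conjunctive queries. Our main theorem concerns the path case, extended by transposition and signed node weights. Section 5 treats unsigned counts. We borrow two ideas from Gogacz and Marcinkowski: mixing two databases within one pattern and, in Section 5, storing information in the legs of a pattern.

### 2.3 GROUPS AND MATRICES

We use two published theorems.

* There is a finitely presented group $\Gamma=\langle x_1,\dots,x_h\mid r_1,\dots,r_l\rangle$ for which it is undecidable whether a given word has trivial image in every finite quotient (Slobodskoi, 1981; stated in this form by Bridson & Wilton, 2015, Theorem 2.1). We fix $\Gamma$ and call such words *null*.
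* In a finitely generated group of invertible real matrices, every non-identity element has nontrivial image in some finite quotient (Mal'cev, 1940).

Our reduction to commuting involutions is in the spirit of the embedding theorems for linear system games (Slofstra, 2019). It uses an explicit factorization into four involutions, a phenomenon known from Gustafson et al. (1976). The identities in Eq. (6) form a shift equivalence (Williams, 1973), and restricting them to the range of the matrix is standard in symbolic dynamics. We prove these steps in the form we need.

## 3 META-PATH DETERMINACY

### 3.1 NOTATION

A schema lists node types, edge types and node attributes. A graph $\mathbb X$ has a finite set of nodes of each type, a real matrix for each edge type, and a real diagonal matrix for each attribute. We call the graph *binary* if its edge matrices have entries in $\{0,1\}$ and its attributes take values in $\{-1,1\}$.

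A *meta-path* is a formal product of edge matrices, their transposes and attribute matrices, in which adjacent node types match. Its value on $\mathbb X$ is the corresponding matrix product. Thus each entry is a sum over walks, with each walk weighted by its edges and by the specified attributes of its nodes.

The *bibliographic schema* consists of the following matrices.

| Symbol | Meaning |
|---|---|
| $W$ | AUTHOR × PUBLICATION edges |
| $V$ | PUBLICATION × VENUE edges |
| $S$ | AUTHOR × VENUE edges |
| $F,\ G$ | attributes of AUTHORS |
| $D$ | attribute of PUBLICATIONS |

When comparing graphs $\mathbb X$ and $\mathbb X'$, we write $Q$ and $Q'$ for the two values of an expression $Q$.

### 3.2 DETERMINACY FOR HETEROGENEOUS GRAPHS

A set $\mathbb M$ of meta-paths *determines* a meta-path $Q$ over a class of graphs if, whenever two graphs of the class on the same node sets agree on every member of $\mathbb M$, they also agree on $Q$. Equivalently, $Q$ is some function of the retained matrices. For author-to-author meta-paths, requiring the same publications and venues is no restriction, since we may add isolated nodes.

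**Example 1** (Kwiecień et al., 2022). *The meta-paths $X_1X_2X_3$, $X_2X_3$ and $X_2X_3X_4$ determine $X_1X_2X_3X_4$, although it is not a product of them. If two graphs agree on all three, then*

$$X_1X_2X_3X_4=X_1'X_2'X_3'X_4=X_1'X_2X_3X_4=X_1'X_2'X_3'X_4'.$$

*The two middle expressions mix matrices from both graphs. Such mixed products are our main tool.*

**Theorem 3.1.** *On the bibliographic schema there are a finite set $\mathbb M$ of author-to-author meta-paths, and a computable assignment of an author-to-author meta-path $Q_w$ to each nonempty word $w$ in $x_1^{\pm1},\dots,x_h^{\pm1}$, with the following properties.*

*(a) If $w$ is null, then $\mathbb M$ determines $Q_w$ over all graphs.*

*(b) Otherwise, there are two binary graphs with the same nodes and edges that agree on $\mathbb M$, and on which $Q_w$ takes nonzero, entrywise nonnegative values with disjoint supports.*

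*Hence, over any class containing all binary graphs, it is undecidable whether this fixed $\mathbb M$ determines a given meta-path.*

The rest of this section gives the construction and the proof.

### 3.3 SQUARE SYSTEMS

A *square system* is a finite set of labels together with a finite list of quadruples of labels, called *squares*. A *solution* assigns to each label $i$ an isomorphism $g_i:E'\to E$ between two fixed finite-dimensional real vector spaces, such that every square $(a,b,c,d)$ satisfies

$$g_ag_b^{-1}=g_cg_d^{-1},\qquad g_a^{-1}g_b=g_c^{-1}g_d. \tag{1}$$

We call a map an *involution* if its square is the identity. Given the $g_i$, define involutions of $E\oplus E'$ by

$$t_i(e,e')=(g_ie',\,g_i^{-1}e).$$

Then Eq. (1) says exactly that $t_at_b=t_ct_d$.

Let $\mathbb B=\{0,1,\dots,2h\}$. Translate a word $w$ into a word $\hat w$ over $\mathbb B$ by replacing $x_s$ with the two letters $2s-1,\,2s$, and $x_s^{-1}$ with $2s,\,2s-1$. For a word $u=j_1\cdots j_s$ over $\mathbb B$, write $t[u]=t_{j_1}\cdots t_{j_s}$. When $E=E'$, define $g[u]$ in the same way.

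**Lemma 3.2.** *There is a square system whose labels include the letters $j\in\mathbb B$ and the two-letter words $ji$ over $\mathbb B$, whose first square is $(0,0,0,0)$, and in which every label occurs in a square, such that the following hold.*

*(a) In every solution, $t_{ji}=t_jt_it_j$ for $i,j\in\mathbb B$, and $t[\hat w]$ commutes with $t_0$ for every null word $w$.*

*(b) If $w$ is not null, there is a solution by permutation matrices in which:*

1. *$g_j^2=I$ and $g_{ji}=g_jg_ig_j$ for $i,j\in\mathbb B$;*
2. *$g[\hat w]$ and $g_0\,g[\hat w]\,g_0$ have disjoint supports;*
3. *each square has the form $(g_a,g_b,g_c,g_d)=(g_a,\,g_a\alpha,\,g_a\beta,\,g_a\alpha\beta)$ for commuting involutions $\alpha,\beta$.*

*Proof.* See Appendix A. □

We fix this square system from now on.

### 3.4 CUTS

Let $P$ and $P'$ be real symmetric matrices of the same size. A *cut* $c$ is a pair of factorizations

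$$P=L_cR_c,\qquad P'=L'_cR'_c$$

into square matrices, together with a label $\lambda(c)$. It gives two mixed products,

$$\Phi_c=L_cR'_c,\qquad \Psi_c=L'_cR_c.$$

Consider a finite family of cuts that uses every label, a distinguished cut $o$ with label $0$, and further square matrices $Y_j,Y'_j$ for $j\in\mathbb B$. We will retain the expressions

$$R_cL_d\quad\text{for all cuts with }\lambda(c)=\lambda(d), \tag{2}$$

$$R_cY_jL_d\quad\text{for all } i,j\in\mathbb B \text{ and all cuts with }\lambda(c)=i,\ \lambda(d)=ji. \tag{3}$$

For $\hat w=j_1\cdots j_s$, the target is

$$Q_w=R_o\,(PY_{j_1}P)\cdots(PY_{j_s}P)\,L_o. \tag{4}$$

**Lemma 3.3.** *Suppose that the expressions in Eqs. (2) and (3) equal their primed versions. Suppose also that for each square there are cuts $a,b,c,d$, carrying its four labels in order, with*

$$\Phi_aP'\Psi_b=\Phi_cP'\Psi_d,\qquad \Psi_aP\Phi_b=\Psi_cP\Phi_d. \tag{5}$$

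*Then $Q_w=Q'_w$ for every nonempty null word $w$.*

*Proof.* See Appendix B. □

The lemma assumes nothing about the ranks of the matrices. This matters because determinacy must hold on every graph.

### 3.5 THE RETAINED META-PATHS

It remains to force Eq. (5) using meta-paths alone. Let $m$ be the number of squares and put $K=m+1+|\mathbb B|$. The meta-paths

$$Z_k=WDV(V^\top V)^{k-1}S^\top,\qquad k=1,\dots,K,$$

lead from authors to authors. We use them as $K$ virtual edge types and rename them $A_1,\dots,A_{m+1}$ and $Y_j$ for $j\in\mathbb B$. Define

$$M=A_1\,FG\,A_2\,FG\cdots A_m\,FG\,A_{m+1},\qquad P=MM^\top.$$

For $1\le k\le m$, write $P=B_k\,FG\,C_k$, where $B_k=A_1FG\cdots A_k$ is the prefix ending at $A_k$ and $C_k$ is the rest. Since $F$ and $G$ commute, there are four ways to cut $P$ at this node. We give them the four labels of the $k$-th square, in order.

| Cut | $L$ | $R$ |
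|---|---|---|
| $a$ | $B_k$ | $FGC_k$ |
| $b$ | $B_kF$ | $GC_k$ |
| $c$ | $B_kG$ | $FC_k$ |
| $d$ | $B_kFG$ | $C_k$ |

Let $o$ be the first cut for $k=1$. Let $\mathbb M$ consist of the meta-paths in Eqs. (2) and (3), and define $Q_w$ by Eq. (4). The set $\mathbb M$ does not depend on $w$.

*Proof of Theorem 3.1.* For (a), take two graphs that agree on $\mathbb M$, and consider the four cuts at position $k$. By Eq. (2),

$$P\,(L_aF'R_b)\,P=L_a(R_aL_a)F'(R_bL_b)R_b=L_aR'_a\,(L'_aF'R'_b)\,L'_bR_b=\Phi_aP'\Psi_b.$$

Since also $L'_cF'R'_d=P'$, the same calculation gives $P(L_cF'R_d)P=\Phi_cP'\Psi_d$. Now $F'$ and $G$ are diagonal, so they commute even though they belong to different graphs. Therefore

$$L_aF'R_b=B_kF'GC_k=B_kGF'C_k=L_cF'R_d.$$

This proves the first identity of Eq. (5). Exchanging the two graphs proves the second, and Lemma 3.3 gives (a).

The graphs for (b) are constructed in Appendix C. Together, (a) and (b) show that $\mathbb M$ determines $Q_w$ exactly when $w$ is null, which is undecidable. □

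## 4 CONSEQUENCES FOR LEARNING TASKS

### 4.1 META-PATH SELECTION

Theorem 3.1 says that we cannot decide whether $Q$ is redundant in $\mathbb M\cup\{Q\}$. It also limits two weaker approaches: searching for a proof of redundancy, and testing on graphs of bounded size.

**Corollary 4.1.** *Consider determinacy by the fixed set $\mathbb M$ over binary graphs.*

*(a) The set of determined meta-paths is not computably enumerable.*

*(b) There is no computable function $f$ such that every undetermined meta-path of length $s$ has a counterexample with at most $f(s)$ nodes.*

*Proof.* The undetermined meta-paths can be enumerated by trying all pairs of binary graphs. An enumeration of the determined ones would therefore decide determinacy. A function $f$ as in (b) would decide it by finite search. □

### 4.2 LINK PREDICTION

Suppose the task is to predict the author pairs on which $Q_w$ is nonzero. If $w$ is null, some function of the retained matrices is always correct.

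Otherwise, choose one of the two graphs in Theorem 3.1(b) by a fair coin, and take the union of the two supports as the candidate set. A predictor receives the same input in both cases, and each candidate is a true link in exactly one. Its expected accuracy is therefore $1/2$, even if it is also given every unattributed edge. No algorithm can tell from $Q_w$ which of these two situations holds.

### 4.3 NODE-LEVEL PREDICTION

Add a ±1 author feature $z$ that is visible to every model, and take the target $Q_wz$. On a binary graph, multiplying a vector by an adjacency matrix amounts to broadcasting it onto the edges and pooling. Multiplying by an attribute is an entrywise product. So the sparse layers of Anonymous (n.d.), with entrywise products of channels as the nonlinearity, compute this target in a number of layers proportional to the length of $Q_w$.

The ±1 vectors span the space. Hence $Q_wz$ is a function of $z$ and the retained matrices, over all binary graphs, exactly when $w$ is null. It is thus undecidable, already for these simple networks on the full graph, whether any model on the collapsed graph can reproduce their output.

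## 5 HETEROGENEOUS HYPERGRAPHS

We now remove signs and attributes by letting the collapse produce hyperedges. A *tree pattern* is a finite tree with typed nodes and edges, and with some nodes marked as outputs. Its value is the tensor that counts type-preserving homomorphisms into the graph for each assignment of the outputs. Determinacy is defined as before.

Take four node types: MAIN, HUB, KNEE and FOOT. Enumerate the labels of the square system as $i_1,\dots,i_\mu$. The edge types are:

* $A_1,\dots,A_{\mu+1}$ and $Y_j$ for $j\in\mathbb B$, from MAIN to MAIN;
* $B$ from MAIN to HUB, and $C$ from HUB to MAIN;
* $K_p$ from HUB to KNEE, for each square $p$;
* $U$ from KNEE to FOOT.

Put

$$u=U\mathbf 1,\qquad \Delta=\prod_p\operatorname{diag}(K_pu),\qquad M=A_1\cdots A_{\mu+1}B\Delta C,\qquad P=MM^\top.$$

The factor $\Delta$ attaches one two-edge leg per square to a hub. Label $i_s$ has a single cut, with $L_{i_s}=A_1\cdots A_s$ and $R_{i_s}$ the rest of $P$. Eqs. (2)–(4) now describe tree patterns with two outputs.

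For a vector $z$ on the knees, let $R_i^p(z)$ be $R_i$ with $K_pu$ replaced by $K_pz$ in the first occurrence of $\Delta$. For each square $p=(a,b,c,d)$, we also retain

$$R_a^p(e_\kappa)L_b\qquad\text{and}\qquad R_c^p(e_\kappa)L_d,$$

where $e_\kappa$ is the indicator vector of a knee $\kappa$. These are tree patterns whose third output is $\kappa$. Let $\mathbb T$ consist of them and the patterns in Eqs. (2) and (3).

**Theorem 5.1.** *If $w$ is null, the fixed set $\mathbb T$ determines the two-output tree pattern $Q_w$ over all real-weighted graphs. Otherwise, there are two graphs with 0/1 edges and no attributes that agree on $\mathbb T$, and on which $Q_w$ has disjoint nonempty supports.*

*Proof.* See Appendix D. □

Node types can be forgotten in this theorem: the first part allows all types to share one domain, and for the second we take their disjoint union. Determinacy under bag semantics is therefore undecidable for a fixed set of acyclic conjunctive views over binary relations, each with at most three free variables. In particular, the question of Kwiecień et al. (2022) has a negative answer.

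## 6 CONCLUSIONS

With signed node weights and edges traversed in both directions, the information retained by one fixed set of meta-paths has no effective description. For unweighted graphs without attributes, the same holds for tree patterns with at most three outputs.

These are worst-case results, and our fixed sets are far larger than those used in practice. We do not settle two-way meta-paths with nonnegative weights or with no attributes. Nor does Theorem 3.1 cover pipelines that threshold the meta-path matrices or pass the endpoint attributes $F,G$ directly to the model. Finding where decidability begins among these cases is a natural next step.

## REFERENCES

Foto Afrati. Determinacy and query rewriting for conjunctive queries and views. *Theoretical Computer Science*, 412, 2011.

Anonymous. Equivariant heterogeneous graph networks. Manuscript under double-blind review, n.d.

Martin Bridson and Henry Wilton. The triviality problem for profinite completions. *Inventiones Mathematicae*, 202, 2015. arXiv:1401.2273.

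Xinyu Fu, Jiani Zhang, Ziqiao Meng, and Irwin King. MAGNN: Metapath aggregated graph neural network for heterogeneous graph embedding. In *The Web Conference*, 2020.

Grzegorz Głuch, Jerzy Marcinkowski, and Piotr Ostropolski-Nalewaja. The first order truth behind undecidability of regular path queries determinacy. In *ICDT*, 2019. arXiv:1808.07767.

Tomasz Gogacz and Jerzy Marcinkowski. The hunt for a red spider: Conjunctive query determinacy is undecidable. In *LICS*, 2015. arXiv:1501.01817.

Tomasz Gogacz and Jerzy Marcinkowski. Red spider meets a rainworm: Conjunctive query finite determinacy is undecidable. In *PODS*, 2016.

William Gustafson, Paul Halmos, and Heydar Radjavi. Products of involutions. *Linear Algebra and its Applications*, 13, 1976.

Zhipeng Huang, Yudian Zheng, Reynold Cheng, Yizhou Sun, Nikos Mamoulis, and Xiang Li. Meta structure: Computing relevance in large heterogeneous information networks. In *KDD*, 2016.

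Jarosław Kwiecień, Jerzy Marcinkowski, and Piotr Ostropolski-Nalewaja. Determinacy of real conjunctive queries. The Boolean case. In *PODS*, 2022. arXiv:2112.12742.

Anatoly Mal'cev. On isomorphic matrix representations of infinite groups. *Matematicheskii Sbornik*, 8(50), 1940.

Alan Nash, Luc Segoufin, and Victor Vianu. Views and queries: Determinacy and rewriting. *ACM Transactions on Database Systems*, 35, 2010.

A. M. Slobodskoi. Unsolvability of the universal theory of finite groups. *Algebra and Logic*, 20, 1981.

William Slofstra. The set of quantum correlations is not closed. *Forum of Mathematics, Pi*, 7, 2019.

Yizhou Sun, Jiawei Han, Xifeng Yan, Philip Yu, and Tianyi Wu. PathSim: Meta path-based top-k similarity search in heterogeneous information networks. *PVLDB*, 4, 2011.

Xiao Wang, Houye Ji, Chuan Shi, Bai Wang, Yanfang Ye, Peng Cui, and Philip Yu. Heterogeneous graph attention network. In *The World Wide Web Conference*, 2019.

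Robert Williams. Classification of subshifts of finite type. *Annals of Mathematics*, 98, 1973.

Seongjun Yun, Minbyul Jeong, Raehyun Kim, Jaewoo Kang, and Hyunwoo Kim. Graph transformer networks. In *NeurIPS*, 2019.

## A PROOF OF LEMMA 3.2

*Proof.* Let $\ell\ge1$ bound the lengths of $\hat r_1,\dots,\hat r_l$. We start with a *coarse* system. Its labels are the nonempty words over $\mathbb B$ of length at most $\ell+1$. Its squares are

* $(j,\,y,\,jy,\,j)$ for $j\in\mathbb B$ and each label $y$ of length at most $\ell$;
* $(\hat r i,\,i,\,i,\,i)$ for each relator $r$ and each $i\in\mathbb B$.

We then subdivide each coarse square $(a,b,c,d)$. Take an array of labels $z_{p,q}$, $0\le p,q\le4$, with corners

$$z_{0,0}=a,\quad z_{4,0}=b,\quad z_{0,4}=c,\quad z_{4,4}=d,$$

and with 21 new labels elsewhere. Replace the coarse square by the 16 squares

$$(z_{p,q},\ z_{p+1,q},\ z_{p,q+1},\ z_{p+1,q+1}),\qquad 0\le p,q\le3.$$

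Finally, put $(0,0,0,0)$ at the front of the list. Every label occurs in a square.

**Part (a).** In a solution, $t_{z_{p,q}}t_{z_{p+1,q}}$ is independent of $q$. Multiplying over $p=0,1,2,3$ gives $t_at_b=t_ct_d$, so every coarse square is satisfied.

The coarse squares of the first kind give $t_{jy}=t_jt_yt_j$. By induction, $t_{ui}=t[u]\,t_i\,t[u]^{-1}$ for $|u|\le\ell$. Those of the second kind give $t_{\hat ri}=t_i$. Hence each $t[\hat r]$ is central in the matrix group $H$ generated by $\{t_i: i\in\mathbb B\}$.

Suppose that $t[\hat w]$ does not commute with $t_0$. By Mal'cev's theorem, their images fail to commute in some finite quotient $\bar H$ of $H$. Let $Z(\bar H)$ be its centre. The assignment $x_s\mapsto t_{2s-1}t_{2s}$ induces a homomorphism $\Gamma\to\bar H/Z(\bar H)$, because all relators have central image. The image of $w$ under this homomorphism is nontrivial, so $w$ is not null.

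**Part (b), coarse system.** Since $w$ is not null, there is a homomorphism from $\Gamma$ to a finite symmetric group $\Omega$ of degree at least three under which $w$ has nontrivial image.

Every permutation is a product of two involutions, since a cycle is a product of two reflections of a polygon. Write the image of $x_s$ as $g_{2s-1}g_{2s}$ in this way. The group $\Omega$ has trivial centre and is generated by transpositions, so some transposition $g_0$ does not commute with $g[\hat w]$. Define $g_{jy}=g_jg_yg_j$ recursively. All these elements are involutions, and $g[\hat r]=1$ for every relator. They therefore satisfy Eq. (1) on every coarse square.

Put $e=|\Omega|$, and let $\Omega$ act on $\Omega\times\mathbb Z_e\times\mathbb Z_e$ by left multiplication on the first coordinate. Distinct group elements give permutation matrices with disjoint supports. This proves properties 1 and 2.

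**Part (b), subdivision.** Fix a coarse square and put $x=g_a^{-1}g_b$ and $y=g_a^{-1}g_c$. The two identities in Eq. (1) give $g_d=g_axy$ and $g_d=g_ayx$, so $x$ and $y$ commute. Since $x^e=1$, the following are well-defined involutions:

$$\begin{aligned}
\alpha_1(\omega,i,j)&=(x^{-i}\omega,\,-i,\,j), & \alpha_2(\omega,i,j)&=(\omega,\,-1-i,\,j),\\
\alpha_3(\omega,i,j)&=(x^{i}\omega,\,-i,\,j), & \alpha_4(\omega,i,j)&=(\omega,\,1-i,\,j).
\end{aligned}$$

Applying $\alpha_4,\alpha_3,\alpha_2,\alpha_1$ in turn sends the first two coordinates through

$$(\omega,i)\mapsto(\omega,1-i)\mapsto(x^{1-i}\omega,i-1)\mapsto(x^{1-i}\omega,-i)\mapsto(x\omega,i).$$

Thus $\alpha_1\alpha_2\alpha_3\alpha_4=x$. Define $\beta_1,\dots,\beta_4$ in the same way from $y$ and the third coordinate. Every $\alpha_p$ commutes with every $\beta_q$, because $x$ and $y$ commute. Set

$$g_{z_{p,q}}=g_a\,\alpha_1\cdots\alpha_p\,\beta_1\cdots\beta_q.$$

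This agrees with the given values at the four corners. Each small square has property 3 with $\alpha=\alpha_{p+1}$ and $\beta=\beta_{q+1}$, and the square $(0,0,0,0)$ has it with $\alpha=\beta=I$. Property 3 implies Eq. (1), so we have a solution. □

## B PROOF OF LEMMA 3.3

*Proof.* **A solution of the square system.** For cuts $c,d$ with the same label, including $c=d$, Eq. (2) gives

$$P\Phi_c=\Phi_cP',\qquad P'\Psi_c=\Psi_cP,\qquad \Phi_c\Psi_d=P^2,\qquad \Psi_d\Phi_c=P'^2. \tag{6}$$

Indeed,

$$P\Phi_c=L_c(R_cL_c)R'_c=L_cR'_cL'_cR'_c=\Phi_cP',\qquad \Phi_c\Psi_d=L_c(R'_cL'_d)R_d=L_cR_cL_dR_d=P^2,$$

and the other two follow by exchanging primed and unprimed matrices.

Let $E,E'$ be the ranges of $P,P'$, and let $\pi,\pi'$ be the orthogonal projections onto them. Since $P$ is real and symmetric, it is invertible on $E$ and $P=P\pi$. The same holds for $P'$. Inverses below are taken on these ranges.

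By Eq. (6), $\Phi_c$ maps $E'$ into $E$, and $\Psi_d$ maps $E$ into $E'$. Moreover, $P^{-1}\Phi_c|_{E'}$ and $P'^{-1}\Psi_d|_E$ are mutually inverse whenever $\lambda(c)=\lambda(d)$. The first map therefore depends only on the label $i=\lambda(c)$. Calling it $g_i$, we have

$$\Phi_c|_{E'}=Pg_i=g_iP',\qquad \Psi_c|_E=P'g_i^{-1}=g_i^{-1}P. \tag{7}$$

For a square with labels $(a,b,c,d)$, restricting Eq. (5) to $E$ and $E'$ gives

$$P^3g_ag_b^{-1}=P^3g_cg_d^{-1},\qquad P'^3g_a^{-1}g_b=P'^3g_c^{-1}g_d.$$

So the $g_i$ form a solution. Let $t_i$ be its involutions.

**The middle of the target.** Take cuts with $\lambda(c)=i\in\mathbb B$ and $\lambda(d)=ji$. Multiply $R_cY_jL_d=R'_cY'_jL'_d$ by $PL_c$ on the left and by $R'_d$ on the right. Using Eq. (6), we get

$$P^2Y_j\Phi_d=\Phi_cP'Y'_jP'.$$

Restrict to $E'$, substitute Eq. (7) and cancel one factor $P$ on $E$. This gives the first identity below, and the second follows by symmetry:

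$$(PY_jP)\,g_{ji}=g_i\,(P'Y'_jP')\ \text{ on }E',\qquad (P'Y'_jP')\,g_{ji}^{-1}=g_i^{-1}\,(PY_jP)\ \text{ on }E.$$

Let $T_j=PY_jP\oplus P'Y'_jP'$, acting on $E\oplus E'$. The two identities say that $T_jt_{ji}=t_iT_j$. Since $t_{ji}=t_jt_it_j$, the operator $O_j=T_jt_j$ commutes with $t_i$ for every $i\in\mathbb B$. Hence, for $\hat w=j_1\cdots j_s$,

$$T_{j_1}\cdots T_{j_s}=O_{j_1}\cdots O_{j_s}\,t[\hat w].$$

As $w$ is null, Lemma 3.2(a) shows that this operator commutes with $t_0$. Writing $N=(PY_{j_1}P)\cdots(PY_{j_s}P)$, we conclude that

$$Ng_0=g_0N'\quad\text{on }E'. \tag{8}$$

**The ends of the target.** By Eq. (2), $R_o\Phi_o=R'_oP'$. On $E'$ we have $\Phi_o=g_0P'$, and $P'$ maps $E'$ onto itself. Thus

$$R_og_0=R'_o\quad\text{on }E'.$$

Similarly, $\Phi_oL'_o=PL_o$. Multiplying on the left by $P$ gives $P^2L_o=\Phi_oP'L'_o=P^2g_0\pi'L'_o$, and so

$$\pi L_o=g_0\pi'L'_o.$$

Finally, $N=N\pi$, $N'=N'\pi'$, and the range of $N'$ lies in $E'$. Combining these facts with Eq. (8),

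$$Q_w=R_oN\pi L_o=R_oNg_0\pi'L'_o=R_og_0N'\pi'L'_o=R'_oN'L'_o=Q'_w.\qquad\square$$

## C PROOF OF THEOREM 3.1(b)

*Proof.* Let $g_i$ be the $n\times n$ permutation matrices of Lemma 3.2(b). We first choose the virtual edges freely, and allow separate attributes $F_k,G_k$ at each position $k$ of $M$. We then realize these matrices on the bibliographic schema.

**Step 1: rational matrices.** Write the $k$-th square as $(g_a,g_a\alpha,g_a\beta,g_a\alpha\beta)$. Commuting rational involutions are simultaneously diagonalizable over $\mathbb Q$. So there is an invertible rational matrix $U'_k$ with

$$\alpha U'_k=U'_kF'_k,\qquad \beta U'_k=U'_kG'_k,$$

where $F'_k,G'_k$ are diagonal with entries ±1. For the first square, take $U'_1=I$. On the unprimed side, put $U_k=g_aU'_k$ and $F_k=G_k=I$. Define

$$A_1=U_1,\qquad A_k=(U_{k-1}F_{k-1}G_{k-1})^{-1}U_k\ \ (2\le k\le m),\qquad A_{m+1}=(U_mF_mG_m)^{-1},$$

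and define the $A'_k$ by the primed formulas. Set $Y_j=Y'_j=g_j$.

Then $B_k=U_k$, $B'_k=U'_k$ and $M=M'=I$, so $P=P'=I$. At position $k$, the four unprimed left factors all equal $g_aU'_k$. The primed ones are $U'_k$, $\alpha U'_k$, $\beta U'_k$ and $\alpha\beta U'_k$. Every cut therefore satisfies

$$L_c=g_{\lambda(c)}L'_c,\qquad R_c=L_c^{-1},\qquad R'_c=L_c'^{-1}. \tag{9}$$

If $\lambda(c)=\lambda(d)$, Eq. (9) gives $R_cL_d=R'_cL'_d$. If $\lambda(c)=i$ and $\lambda(d)=ji$, then

$$R_cY_jL_d=R'_c\,g_i^{-1}g_jg_{ji}\,L'_d=R'_cg_jL'_d=R'_cY'_jL'_d.$$

So all retained expressions agree. Since $L'_o=I$ and $L_o=g_0$, the targets are

$$Q_w=g_0\,g[\hat w]\,g_0,\qquad Q'_w=g[\hat w].$$

These are permutation matrices with disjoint supports.

**Step 2: two author attributes.** Let the authors be the triples $(x,\varepsilon,\eta)\in\{1,\dots,n\}\times\{\pm1\}^2$. In $\mathbb X$, set $F=G=I$. In $\mathbb X'$, let $F'$ have value $\varepsilon$ and $G'$ have value $\eta$ on this author.

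For $1\le k\le m$, let $J_k$ be the $4n\times n$ matrix whose column $x$ is the indicator of the author $(x,(F'_k)_{xx},(G'_k)_{xx})$. Put $J_0=J_{m+1}=J_1$. Then $J_k^\top J_k=I$ for all $k$. For $1\le k\le m$ we have

$$FJ_k=J_kF_k,\qquad GJ_k=J_kG_k,$$

and likewise with primes on the attributes.

On both sides, replace $A_k$ by $J_{k-1}A_kJ_k^\top$ and $Y_j$ by $J_0Y_jJ_0^\top$, and use the common attributes at every position. In Eqs. (2)–(4), consecutive virtual edges always meet at the same index of $J$. An expression running from position $k$ to position $k'$, with old value $T$, thus acquires the value $J_kTJ_{k'}^\top$. This preserves all the equalities, as well as the nonnegativity and disjoint nonempty supports of the targets.

**Step 3: unweighted edges.** We now have prescribed rational matrices $\zeta_k,\zeta'_k$ for the $K$ virtual edges. The matrix $(t^k)_{1\le k,t\le K}$ is invertible, being a Vandermonde matrix with rescaled columns. Hence there is one positive integer $\nu$ such that, for every ordered pair $(x,y)$ of authors, the systems

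$$\sum_{t=1}^K m_t\,t^k=\nu\,\zeta_k(x,y),\qquad \sum_{t=1}^K m'_t\,t^k=\nu\,\zeta'_k(x,y)\qquad(1\le k\le K)$$

have solutions in even integers $m_t,m'_t$.

For each $(x,y)$ and each $t$, create $\max(|m_t|,|m'_t|)$ new venues. Associate each of them with author $y$ only, and give it $t$ new publications written by author $x$ only. This defines $W,V,S$, identically in both graphs.

Assign a sign to each of these venues so that the signs sum to $m_t$ in $\mathbb X$ and to $m'_t$ in $\mathbb X'$. This is possible because both sums and the number of venues are even. Let the attribute $D$ of a publication be the sign of its venue.

The matrix $V^\top V$ is diagonal and records the number of publications at each venue. A venue created for $(x,y)$, with $t$ publications and sign $\varepsilon$, therefore contributes $\varepsilon t^k$ to entry $(x,y)$ of

$$Z_k=WDV(V^\top V)^{k-1}S^\top,$$

and nothing to the other entries. Thus $Z_k=\nu\zeta_k$ and $Z'_k=\nu\zeta'_k$. Each expression from Step 2 is multiplied by the same power of $\nu$ in both graphs. These binary graphs have all the required properties. □

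## D PROOF OF THEOREM 5.1

*Proof.* Suppose first that $w$ is null and that two graphs agree on $\mathbb T$. Fix a square $p=(a,b,c,d)$. By linearity, the two graphs agree on $R_a^p(z)L_b$ for every vector $z$. Taking $z=u'$ gives $R_a^p(u')L_b=R'_aL'_b$, and therefore

$$\Phi_a\Psi_b=L_aR'_aL'_bR_b=L_aR_a^p(u')\,P.$$

In the same way, $\Phi_c\Psi_d=L_cR_c^p(u')P$. The product $L_iR_i^p(u')$ is $P$ with one leg modified, and does not depend on $i$. Hence $\Phi_a\Psi_b=\Phi_c\Psi_d$.

Multiply on the left by $P$ and apply Eq. (6), which uses only Eq. (2). This gives the first identity of Eq. (5), and the second follows by exchanging the graphs. Lemma 3.3 now gives $Q_w=Q'_w$.

Suppose next that $w$ is not null, and take the $n\times n$ permutation matrices of Lemma 3.2(b). Use $n$ main nodes, two knees $\kappa,\kappa'$ and one foot. The hubs form blocks of size $n$: one block for each square, and one more indexed by $*$. In both graphs, let $B=(I\ \cdots\ I)$ and $Y_j=g_j$. The matrix $C$ is a column of $n\times n$ blocks $C_s$. The remaining edges are as follows, where $p=(a,b,c,d)$ ranges over the squares.

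| | $\mathbb X$ | $\mathbb X'$ |
|---|---|---|
| Knee joined to the foot | $\kappa$ | $\kappa'$ |
| $K_p$-neighbour of a hub in block $p$ | $\kappa'$ | $\kappa$ |
| $K_p$-neighbour of any other hub | $\kappa$ | $\kappa'$ |
| $C_*$ | $I$ | $I$ |
| $C_p$ | $g_ag_b^{-1}$ | $g_a^{-1}g_b$ |

In $\mathbb X$, let every $A_s$ be $I$. In $\mathbb X'$, choose permutation matrices $A'_s$ successively so that $L'_i=g_i^{-1}$ for every label $i$ and $A'_1\cdots A'_{\mu+1}=I$. All edge matrices have entries in $\{0,1\}$.

In both graphs, $\Delta$ is the projection onto block $*$. So $P=P'=I$ and Eq. (9) holds. As in Appendix C, the patterns in Eqs. (2) and (3) agree. The targets are $Q_w=g[\hat w]$ and $Q'_w=g_0\,g[\hat w]\,g_0$, which have disjoint nonempty supports.

It remains to check the three-output patterns. When the knee of leg $p$ is an output, the other legs eliminate every block except $*$ and $p$, and the output knee selects one of these two. The values of $R_a^p(e_\cdot)L_b$ are as follows.

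| Output knee | $\mathbb X$ | $\mathbb X'$ |
|---|---|---|
| $\kappa$ | $C_*=I$ | $g_aC'_pg_b^{-1}=I$ |
| $\kappa'$ | $C_p=g_ag_b^{-1}$ | $g_aC'_*g_b^{-1}=g_ag_b^{-1}$ |

By Eq. (1), we also have $C_p=g_cg_d^{-1}$ and $C'_p=g_c^{-1}g_d$. The same table therefore holds with $(c,d)$ in place of $(a,b)$, and the two graphs agree on all of $\mathbb T$. □
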